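# Estimating the Block Structure of a Large Volatility Matrix from Three Trades per Asset

Claude

*Autonomous unpublished manuscript*

Factor-based estimators of large volatility matrices require every asset to trade many times, and those that exploit groups of assets require the groups to be known or recoverable. This paper shows that neither requirement is needed to estimate the blocks. We consider $p$ Itô price processes, satisfying moment bounds, with a fixed number of latent groups of comparable size and one pervasive factor per group. Each asset is observed with independent noise at $n\ge3$ independent random times, whose unknown Lipschitz density may depend on the group. We construct a polynomial-time estimator that, as $p\to\infty$, finds the number of groups and estimates their shares and the factor volatility matrix, up to relabeling, with error $(np)^{-1/4}\log^2(np)+\pi(p)/p$. Here $\pi(p)=o(p/\log p)$ bounds the expected spectral norm of the non-factor volatility matrix. The number $n$ may stay fixed, in which case the assets cannot be classified consistently. Apart from the logarithm, the rate cannot be improved even when the groups are known. With two trades per asset and at least eight groups, uniformly consistent estimation is impossible. We also prove a threshold theorem that needs no factor structure. For bounded coefficients and uniform trading times, the average product of volatility matrix entries along a loopless multigraph is consistently estimable from $n\ge2$ trades per asset if and only if no vertex has degree above $n$.

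*Keywords:* Factor model, integrated volatility, latent groups, microstructure noise, minimax rate, non-synchronous trading, sparse grid, tensor decomposition.

## 1. Introduction

The theory of volatility estimation from transaction data is built on assets that trade often. With $n$ noisy prices of one asset, the best rate for its integrated volatility is $n^{-1/4}$ (Gloter and Jacod (2001)), attained for example by multi-scale realized volatility (Zhang (2006)) and pre-averaging (Jacod *et al.* (2009)). For many assets, realized volatility matrices have been combined with sparsity (Wang and Zou (2010) and Tao, Wang and Zhou (2013)) and with factor models (Fan, Furger and Xiu (2016), Aït-Sahalia and Xiu (2017), and Chen, Mykland and Zhang (2020)). All of these results let the number of observations per asset diverge. Markets such as those for corporate bonds have the opposite shape, with very many assets and a few trades in each.

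Kim, Liu and Wang (2018) proposed a model in which assets of the same group share a factor, so that the volatility matrix is block-constant plus sparse. Assuming known membership, they estimated the blocks at rate $n^{-1/4}+\pi(p)/p$, where $\pi(p)$ measures sparsity. They left the identification of the blocking structure open. The usual approach to such a problem is to classify the units and then average within the estimated groups (see Bonhomme and Manresa (2015), Bunea *et al.* (2020), Li, Qiao and Yu (2025), Chen *et al.* (2026), and, for diffusions with constant volatility, Kusano and Uchida (2026)). Its guarantees need a growing amount of information about each unit.

This paper estimates the blocking structure without classifying any asset. We assume a fixed number of groups, pervasive factors, moment bounds, and exogenous random trading times. Three trades per asset then suffice to find the number of groups, their shares, and all the blocks. For every $n\ge3$, the error is within a logarithmic factor of the best possible with known membership. Two trades do not suffice in general. For unstructured markets with bounded coefficients and uniform trading times, we determine exactly which homomorphism densities of the volatility matrix can be estimated from $n$ trades per asset.

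Three measurements are known to identify many finite mixtures when they are independent given the class (Hall and Zhou (2003) and Allman, Matias and Rhodes (2009)). That independence fails here. The prices of an asset share its unknown level, idiosyncratic path and drift. With $n$ fixed the drift is not negligible, and over long horizons it can make an asset follow the factor of another group. What members of a group do share is their quadratic covariation with a diversified portfolio. Three trades cannot estimate this covariation for any one asset. Our main step shows that they do estimate its second and third *cross-sectional moments*, at nearly the rate $(np)^{-1/4}$.

Several ingredients come from earlier work. Pooling sparsely observed paths underlies repeat-sales indices (Bailey, Muth and Nourse (1963)) and sparse functional data analysis (James and Sugar (2003) and Yao, Müller and Wang (2005)). Our windows are pre-averaging weights of the sine type used by Bibinger *et al.* (2014). We combine time scales by the sparse grid rule of Smolyak (1963), and a related truncation appears in Robins *et al.* (2008). The tensor step follows Leurgans, Ross and Abel (1993) and Anandkumar *et al.* (2014). Our graph statistics are related to the cycle statistics of Kong and Valiant (2017).

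Section 2 describes the model and Section 3 constructs the estimator. Section 4 states the theorems, Section 5 concludes, and Section 6 contains the proofs.

## 2. The model set-up

Asset $i\in\{1,\dots,p\}$ belongs to group $g_i\in\{1,\dots,B\}$. The labels are nonrandom, and neither they nor $B$ are known. On $[0,1]$ the log prices follow

$$dX_i(t)=\mu_i(t)dt+dF_{g_i}(t)+dZ_i(t),\qquad dF=\vartheta^T dW^*,\quad dZ=\sigma^TdW. \tag{2.1}$$

Here $W^*$ and $W$ are independent Brownian motions of dimensions $B$ and $p$, the coefficients are progressively measurable, and the initial prices are arbitrary. Put $c=\vartheta^T\vartheta$ and $\varsigma=\sigma^T\sigma$, so that the spot volatility matrix is $\gamma_{ij}=c_{g_ig_j}+\varsigma_{ij}$. The integrated volatility matrix is

$$\Gamma=\Theta+\Sigma,\qquad \Theta_{ij}=\theta_{g_ig_j},\qquad \theta=\int_0^1c(t)dt,\qquad \Sigma=\int_0^1\varsigma(t)dt .$$

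This is the price model of Kim, Liu and Wang (2018). We observe trading times $t_{i,h}$ and prices

$$Y_i(t_{i,h})=X_i(t_{i,h})+\epsilon_{i,h},\qquad h=1,\dots,n_i,\quad n_i\ge n. \tag{2.2}$$

For a set $S$ of assets, let $\nu_b(S)=p^{-1}\#\{i\in S:g_i=b\}$. We omit $S$ when it contains all assets, so $\nu_b$ is the share of group $b$. The triple $(B,\nu,\theta)$ determines $\Theta$ up to the order of the assets.

## 3. Blocking without labels

Write $|\cdot|$ for the Euclidean norm of the entries of a vector, matrix or tensor, and $\|\cdot\|_2$ for the spectral norm.

From the trades of each asset, draw $\lfloor n/3\rfloor$ disjoint ordered triples at random. Triple $u$ has times $t_{u1},t_{u2},t_{u3}$, not necessarily increasing, and observed prices $y_{u1},y_{u2},y_{u3}$. Draw at random two disjoint sets $\mathcal U,\mathcal U'$ of triples, each of size

$$N=\lfloor p\lfloor n/3\rfloor/2\rfloor\asymp np.$$

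Define the integer $J$ by $4^J\le N<4^{J+1}$.

### 3.1. Reference portfolios

For $j\ge1$ and $1\le k<2^j$, let

$$\Lambda_{jk}(t)=\cos\{\tfrac{\pi}{2}(2^jt-k)\}\,\mathbf 1(|2^jt-k|\le1),\qquad \psi_j=(-\Lambda_{jk}')_{1\le k<2^j}.$$

Stack the vectors $4^{-j}\psi_j$, $j\le J$, into one vector $\phi$. Its norm is bounded uniformly in $t$ and $J$. Define

$$z_u=\phi(t_{u2})(y_{u2}-y_{u3}),\qquad \widehat A_j=\frac1N\sum_{u\in\mathcal U}z_u(y_{u1}-y_{u2})\psi_j(t_{u1})^T, \tag{3.1}$$

and define $\widehat A_j'$ in the same way from $\mathcal U'$. Each coordinate of $z_u$ acts as a portfolio weight. The columns of $\widehat A_j$ estimate pre-averaged returns of these portfolios at scale $2^{-j}$.

### 3.2. Moments of covariations

For $s\ge2$, let

$$q_s(y)=-\frac{\{y_2+\dots+y_s-(s-1)y_1\}^s}{(s-1)\,s!}.$$

This polynomial depends only on price differences. Its coefficient of $y_1\cdots y_s$ is one, and each of its other monomials misses a variable.

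Put $H_1=\widehat A_1\psi_1$ and $H_j=\widehat A_j\psi_j-\widehat A_{j-1}\psi_{j-1}$ for $j\ge2$. For $s=2,3$, define

$$\widehat T_s(S)=\frac1N\sum_{u\in\mathcal U'(S)}q_s(y_u)\sum_{j_1+\dots+j_s\le J}H_{j_1}(t_{u1})\otimes\dots\otimes H_{j_s}(t_{us}), \tag{3.2}$$

where the indices $j_1,\dots,j_s$ are positive and $\mathcal U'(S)$ consists of the triples in $\mathcal U'$ from assets in $S$.

The restriction on $j_1+\dots+j_s$ determines the rate. Using a single scale $2^{-j}$ in all three positions gives a bias bound $2^{-j/2}$ and a standard deviation bound $2^{3j/2}N^{-1/2}$, which balance only at $N^{-1/8}$.

### 3.3. The estimator

1. Let $\widehat C$ be the symmetric part of $\widehat A_J\widehat A_J'^T$. Let $\widehat B$ be the number of its eigenvalues above $1/\log p$, and let the columns of $\widehat E$ be the corresponding orthonormal eigenvectors. Put $\widetilde T_s(S)=(\widehat E^T)^{\otimes s}\widehat T_s(S)$, and symmetrize $\widetilde T_2(S)$.

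2. Put $\widehat O=(\widetilde T_2^{-1/2})^{\otimes3}\widetilde T_3$. Draw an independent standard normal vector $\zeta$. Let $\widehat o_1,\dots,\widehat o_{\widehat B}$ be orthonormal eigenvectors of the symmetric part of $\widehat O(\cdot,\cdot,\zeta)$. Let $\widehat M$ have columns $\widehat O(\widehat o_b,\widehat o_b,\widehat o_b)\,\widetilde T_2^{1/2}\widehat o_b$, and set
$$\widehat\Omega=\widehat M^T(\widehat E^T\widehat C\widehat E)^{-1}\widehat E^T,\qquad \widehat\nu_b(S)=\{\widehat M^{-1}\widetilde T_2(S)\widehat M^{-T}\}_{bb}.$$

3. Divide $[0,1]$ into $m_0=\lceil N^{1/4}\rceil$ equal bins, and let $I(t)$ be the bin containing $t$. Set
$$\widehat\rho(t)=\widehat\Omega\,\frac{m_0}N\sum_{u\in\mathcal U}z_u\mathbf 1\{t_{u1}\in I(t)\},\qquad
\widehat\theta_{ab}=\sum_{k=1}^{2^J-1}\frac{(\widehat\Omega\widehat A_J)_{ak}(\widehat\Omega\widehat A'_J)_{bk}}{\widehat\rho_a(k2^{-J})\,\widehat\rho_b(k2^{-J})},$$
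and symmetrize $\widehat\theta$.

If a step is undefined, return arbitrary values. The computation takes time polynomial in the size of the data.

## 4. Asymptotic theorems

### 4.1. Technical conditions

Fix $B$ and a constant $L$.

**Assumption 1.** For all $i$ and $t$, $\mathbb E[\gamma_{ii}(t)^9+|\mu_i(t)|^{18}]\le L$ and $\mathbb E\epsilon_{i,1}^8\le L$.

**Assumption 2.** The trading times of asset $i$ are $n_i$ independent draws from a density $\rho_{g_i}$. Each $\rho_b$ is $L$-Lipschitz with values in $[1/L,L]$. The noises of asset $i$ are i.i.d. with mean zero. All times and noises are independent of each other, and of the price processes and their coefficients.

**Assumption 3.** $\min_b\nu_b\ge1/L$ and $\mathbb E\|\Sigma\|_2\le L\pi(p)$, where $1\le\pi(p)=o(p/\log p)$.

**Assumption 4.** The matrix $\widetilde\theta=\big(\int_0^1\rho_a\rho_b\,c_{ab}\,dt\big)_{a,b}$ has smallest eigenvalue at least $1/L$, almost surely.

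Denote by $\mathcal P$ the class of models (2.1)–(2.2) satisfying these assumptions.

**Remark 1.** The bound on $\Sigma$ follows from the sparsity condition of Kim, Liu and Wang (2018). If all groups have the same trading density, then $\widetilde\theta\succeq L^{-2}\theta$, and Assumption 4 follows from their pervasive condition after enlarging $L$. For unequal densities it holds, for example, when $c(t)$ is uniformly positive definite on some fixed interval. We ask for more moments than they do, and for random trading times. The volatilities need not be continuous and may depend on past prices.

### 4.2. Asymptotic theorems

Limits are taken as $p\to\infty$, with $n$ fixed or varying arbitrarily with $p$. Put

$$r_{n,p}=(np)^{-1/4}\log^2(np)+\pi(p)/p.$$

**Theorem 4.1.** *Let $n\ge3$. Uniformly over $\mathcal P$, $P(\widehat B=B)\to1$. After one relabeling of the estimated groups,*

$$|\widehat\theta-\theta|+|\widehat\nu(S)-\nu(S)|+\sup_t|\widehat\rho(t)-\rho(t)|=O_p(r_{n,p})$$

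*for each nonrandom set $S$ of assets, again uniformly over $\mathcal P$.*

**Remark 2.** Taking $S$ to be an industry sector estimates how that sector divides among the true groups. A proposed classification can therefore be checked without classifying any asset.

The theorem also recovers $\Gamma$ up to the order of the assets. Let $\widehat\Gamma$ be block-constant with values $\widehat\theta$ and block sizes obtained by rounding $p\widehat\nu$, the last block taking the remainder. Some ordering puts all but $O_p(pr_{n,p})$ assets in their correct blocks. If $\sum_{i,j}|\Sigma_{ij}|=O_p(p\,\pi(p))$, as under the sparsity condition, then $p^{-2}\sum_{i,j}|\widehat\Gamma_{ij}-\Gamma_{ij}|=O_p(r_{n,p})$ in that ordering.

The next theorem gives the limits of what is possible. Let $d(\widehat\theta,\theta)$ be the minimum of $|\widehat\theta-\theta|$ over relabelings of the groups.

**Theorem 4.2.** *Let $n_i=n$ for all $i$, and let $L$ be sufficiently large in terms of $B$. In each case below there is $c_0>0$ such that, for all large $p$, every estimator satisfies the stated bound.*

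*(i) For any $n$, even if the labels and trading densities are known,*
$$\sup_{\mathcal P}P\big[d(\widehat\theta,\theta)\ge c_0\{(np)^{-1/4}+\pi(p)/p\}\big]\ge c_0.$$

*(ii) If $n=2$ and $B\ge8$, then $\sup_{\mathcal P}P\{d(\widehat\theta,\theta)\ge c_0\}\ge c_0$.*

*(iii) If $n$ is fixed and $B\ge2$, then $\sup_{\mathcal P}\mathbb E\,p^{-2}\sum_{i,j}|\widehat\Theta_{ij}-\Theta_{ij}|\ge c_0$. Moreover, no classifier has a uniformly vanishing proportion of errors.*

**Remark 3.** Non-synchronous trading is essential for Theorem 4.1. If all assets trade at the same $n$ times, the proof of (i) gives the lower bound $c_0n^{-1/2}$ for every $p$.

The change between two and three trades is an instance of a general rule. Let $G$ be a multigraph without loops or isolated vertices. Let it have vertex set $\mathcal V$, $m\ge1$ edges, and maximum degree $\kappa$, counting multiplicities. Its homomorphism density (Lovász and Szegedy (2006)) in $\Gamma$ is

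$$\tau(G,\Gamma)=p^{-|\mathcal V|}\sum_{(i_v)\in\{1,\dots,p\}^{\mathcal V}}\ \prod_{\text{edges }\{v,v'\}}\Gamma_{i_vi_{v'}}.$$

A single edge gives the variance of the equally weighted portfolio. A cycle gives $\mathrm{tr}\{(\Gamma/p)^m\}$, and an $m$-fold edge gives the $m$th moment of the entries of $\Gamma$.

Let $\mathcal Q$ consist of all $p$-dimensional continuous Itô processes with $|\mu_i|\le L$ and $\gamma_{ii}\le L$, with no factor or sparsity condition. They are observed as in Assumption 2, with $n_i=n$, uniform trading densities, and $\mathbb E|\epsilon_{i,1}|^{2\kappa}\le L$.

**Theorem 4.3.** *Let $n\ge2$, and let $L$ be sufficiently large in terms of $G$.*

*(i) If $n\ge\kappa$, there is an estimator with*
$$\sup_{\mathcal Q}\mathbb E|\widehat\tau-\tau(G,\Gamma)|\le C_{G,L}(np)^{-1/4}\log^{m-1}(np)$$
*for all large $p$. No estimator has error $o_p((np)^{-1/4})$ uniformly over $\mathcal Q$.*

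*(ii) If $n<\kappa$, no estimator of $\tau(G,\Gamma)$ is uniformly consistent over $\mathcal Q$.*

## 5. Concluding remarks

Under Assumptions 1–4, the sampling error of the blocks is governed by the total number of trades $np$, once each asset has traded three times. Knowing the groups can improve the minimax rate by at most a squared logarithm. We have not determined whether that logarithm is necessary. The example in Theorem 4.2(ii) has a nonsingular integrated factor volatility matrix but a singular spot one, so it does not exclude two-trade estimators on smaller classes. Jumps, a growing number of groups, and trading times that depend on prices are not covered.

## 6. Proofs

The estimators use only differences of prices of the same asset, so we may set $X_i(0)=0$. Define

$$D_i=1+\sup_t|X_i(t)|,\qquad U_i^a=\rho_{g_i}X_i^a\quad(a=0,1,2,3),\qquad \Delta_jU=\int_0^1\psi_jU\,dt.$$

Here $X_i^a$ is the $a$th power of $X_i$. Brackets $[\cdot,\cdot]$ denote quadratic covariation over $[0,1]$. The Burkholder–Davis–Gundy (BDG) inequality gives $\mathbb ED_i^{18}\le C$.

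At almost every $t$, at most two coordinates of $\psi_j(t)$ are nonzero. Each coordinate is bounded by $2^{j+1}$ and supported on an interval of length $2^{1-j}$. Hence, for matrices $A$ and vectors $x$,

$$\int|A\psi_j|^2dt\le C2^j|A|^2,\qquad \int|x^T\psi_j|^4dt\le C2^{3j}|x|^4. \tag{6.1}$$

### 6.1. Proof of Theorem 4.1

Let $\omega_i$ and $\omega_i'$ be the fractions of $\mathcal U$ and $\mathcal U'$ that come from asset $i$. Both are at most $3/p$. Let $\mathbb E_*$ denote expectation given the price processes, their coefficients, and the index sets $\mathcal U,\mathcal U'$. Under $\mathbb E_*$, the triples are independent and the three times within a triple are i.i.d.

The event $\mathcal E=\{p^{-1}\sum_iD_i^8\le K\}$ has probability at least $1-C/K$. Write $\|\xi\|_{(q)}=(\mathbb E|\xi|^q\mathbf 1_{\mathcal E})^{1/q}$. From now on $C$ may depend on $B$, $L$ and $K$. Since $K$ is arbitrary, a bound in $\|\cdot\|_{(q)}$ gives the corresponding $O_p$ bound. All such moment bounds below hold for each fixed choice of the index sets.

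Call $f$ a *weight* if it is nonrandom, and its supremum norm and Lipschitz constant are bounded in terms of $L$. Put $f_j=\mathrm{diag}\{f(k2^{-j})\}_{1\le k<2^j}$.

**Lemma 1.** *For any two processes $U,U'$ among the $U_i^a$, any weight $f$, and any $j\ge1$,*

$$\Big\|(\Delta_jU)^Tf_j\Delta_jU'-\int f\,d[U,U']\Big\|_{L^3}\le C2^{-j/2},\qquad \|\Delta_jU\|_{L^6}\le C.$$

**Proof.** By Itô's formula, Hölder's inequality and Assumption 1, the drift and diffusion coefficients of $U$ and $U'$ are bounded in $L^6$, uniformly in $t$. Put $I_k(t)=\int_0^t\Lambda_{jk}dU$, and define $I_k'$ likewise from $U'$. Integration by parts gives $\Delta_jU=(I_k(1))_k$, and BDG gives $\|I_k(t)\|_{L^6}\le C2^{-j/2}$. The product formula yields

$$(\Delta_jU)^Tf_j\Delta_jU'=\sum_kf(k2^{-j})\Big\{\int\Lambda_{jk}^2\,d[U,U']+\int\Lambda_{jk}I_k\,dU'+\int\Lambda_{jk}I_k'\,dU\Big\}.$$

After summing over $k$, the last two integrands have at most two nonzero terms at each time. Their $L^6$ norms are therefore at most $C2^{-j/2}$. By BDG and Hölder's inequality, their integrals obey the same bound in $L^3$.

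On $[2^{-j},1-2^{-j}]$ we have $\sum_k\Lambda_{jk}^2=1$. Thus $\sum_kf(k2^{-j})\Lambda_{jk}^2-f$ is $O(2^{-j})$ there, and it is bounded elsewhere. This proves the first inequality. The second follows by taking $U'=U$ and $f=1$. ■

For a triple $u$ from asset $l$, put $w_l=\mathbb E_*z_u$ and $w_l^0=\mathbb E_*[z_uy_{u2}]$. With $\bar X_l=\int U_l^1dt$,

$$w_l=\int\phi\,(U_l^1-\bar X_lU_l^0)\,dt,\qquad |w_l|+|w_l^0|\le CD_l^2. \tag{6.2}$$

The first trade of the triple is conditionally independent of the other two, so

$$A_j:=\mathbb E_*\widehat A_j=\sum_l\omega_l\{w_l(\Delta_jU_l^1)^T-w_l^0(\Delta_jU_l^0)^T\}. \tag{6.3}$$

Define $A_j'$ in the same way with $\omega'$. On $\mathcal E$,

$$\sum_l\omega_l(|w_l|^2+|w_l^0|^2)\le C,\qquad \sum_l\omega_l^2|w_l|^2\le C/p, \tag{6.4}$$

and the same bounds hold for $\omega'$.

**Lemma 2.** *Let $j\le J$. On $\mathcal E$, for every fixed matrix $Q$,*

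$$\mathbb E_*|(\widehat A_j-A_j)Q|^4\le C4^{-J}|Q|^4.$$

*Moreover, $\|\widehat A_j\|_{(4)}\le C$. The same statements hold for $\widehat A_j'$.*

**Proof.** Suppose first that $Q=x$ is a vector. By (6.1), a summand of $N\widehat A_jx$ from asset $l$ has conditional $q$th moment at most $CD_l^{2q}2^{(q-1)j}|x|^q$, for $q=2,4$. Independent centered vectors satisfy

$$\mathbb E\Big|\sum_u\xi_u\Big|^4\le3\Big(\sum_u\mathbb E|\xi_u|^2\Big)^2+\sum_u\mathbb E|\xi_u|^4.$$

The required fourth moment is thus at most $C\{(2^j/N)^2+(2^j/N)^3\}|x|^4\le C4^{-J}|x|^4$. For general $Q$, apply Minkowski's inequality to the sum of the squared column norms.

Taking $Q=I$ gives $\|\widehat A_j-A_j\|_{(4)}\le C$. Finally, $\|A_j\|_{(4)}\le C$ by (6.3), (6.4), the Cauchy–Schwarz inequality and Lemma 1. ■

For a weight $f$, define

$$\widetilde\theta_{ab}(f)=\int f\rho_a\rho_bc_{ab}\,dt,\qquad \widetilde\Sigma_{li}(f)=\int f\rho_{g_l}\rho_{g_i}\varsigma_{li}\,dt.$$

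Then $\int f\,d[U_l^1,U_i^1]=\widetilde\theta_{g_lg_i}(f)+\widetilde\Sigma_{li}(f)$. Every covariation with $U_l^0$ vanishes, because $U_l^0$ is Lipschitz. If $x_a$ denotes the restriction of $x\in\mathbb R^p$ to group $a$, positivity of $\varsigma$ gives

$$|x^T\widetilde\Sigma(f)y|\le C\sum_{a,b}(x_a^T\Sigma x_a)^{1/2}(y_b^T\Sigma y_b)^{1/2}\le C\|\Sigma\|_2|x||y|. \tag{6.5}$$

Let $V$ be the matrix whose $b$th column is $\sum_{l:g_l=b}\omega_lw_l$.

**Lemma 3.** *Both $|V|$ and the reciprocal of the $B$th singular value of $V$ are $O_p(1)$. For every weight $f$,*

$$|\widehat A_Jf_J\widehat A_J'^T-V\widetilde\theta(f)V^T|=O_p(N^{-1/4}+\pi(p)/p).$$

**Proof.** The two sets of triples are conditionally independent. Lemma 2 therefore gives

$$\widehat A_Jf_J\widehat A_J'^T-A_Jf_JA_J'^T=(\widehat A_J-A_J)f_J\widehat A_J'^T+A_Jf_J(\widehat A_J'-A_J')^T=O_p(2^{-J/2}).$$

By (6.3), (6.4), the Cauchy–Schwarz inequality and Lemma 1,

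$$A_Jf_JA_J'^T=V\widetilde\theta(f)V'^T+\sum_{l,i}\omega_l\omega_i'w_lw_i^T\widetilde\Sigma_{li}(f)+O_p(2^{-J/2}),$$

where $V'$ is defined with $\omega'$. On $\mathcal E$, the double sum has norm at most $C\|\Sigma\|_2/p$, by (6.4) and (6.5). Given the prices, $V$ and $V'$ are means of simple random samples of size $N$ from the same population, whose mean square is bounded on $\mathcal E$. Hence $|V|=O_p(1)$ and $|V-V'|=O_p(N^{-1/2})$. The displayed bound of the lemma follows.

For the singular value, fix $j$, so that $j\le J$ for large $p$. By (6.2), the level-$j$ block of $V$ has $b$th column

$$4^{-j}\sum_{l:g_l=b}\omega_l(\Delta_jU_l^1-\bar X_l\Delta_jU_l^0).$$

By Lemma 1 and (6.5), its Gram matrix has entries $16^{-j}(\bar\omega_a\bar\omega_b\widetilde\theta_{ab}+R_{ab})$, where

$$\bar\omega_b=\sum_{l:g_l=b}\omega_l=\nu_b+O_p(N^{-1/2}),\qquad \|R\|_{(1)}\le C(2^{-j/2}+\pi(p)/p).$$

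Assumptions 3 and 4 now imply $V^TV\succeq16^{-j}(8L^3)^{-1}I$, outside an event of probability $P(\mathcal E^c)+C2^{-j/2}+o(1)$. Choose first $K$ and then $j$ large. ■

The following proposition is the main step. Its proof does not use the factor structure.

**Proposition 1.** *Let $\beta_i=\sum_l\omega_lw_l[U_l^1,U_i^1]$. For $s=2,3$,*

$$\Big\|\widehat T_s(S)-\sum_{i\in S}\omega_i'\beta_i^{\otimes s}\Big\|_{(1)}\le CJ^{s-1}2^{-J/2}.$$

**Proof.** Put $\beta_i^a=\sum_l\omega_lw_l[U_l^1,U_i^a]$, so that $\beta_i^1=\beta_i$ and $\beta_i^0=0$. For $1\le j\le J$, Lemmas 1 and 2 give

$$\|(\widehat A_j-A_j)\Delta_jU_i^a\|_{(3)}\le C2^{-J/2}.$$

On $\mathcal E$, (6.3), (6.4) and the Cauchy–Schwarz and Jensen inequalities give

$$|A_j\Delta_jU_i^a-\beta_i^a|^3\le C\sum_l\omega_l\sum_{a'=0}^1\big|(\Delta_jU_l^{a'})^T\Delta_jU_i^a-[U_l^{a'},U_i^a]\big|^3.$$

Hence $\|\widehat A_j\Delta_jU_i^a-\beta_i^a\|_{(3)}\le C2^{-j/2}$ by Lemma 1. The same use of (6.4) gives $\|\beta_i^a\|_{(3)}\le C$.

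Define $\delta_{i,j}^a=\int H_jU_i^a\,dt$ for $j\le J$, and $\delta_{i,J+1}^a=\beta_i^a-\widehat A_J\Delta_jU_i^a$. We have shown that

$$\sum_{j=1}^{J+1}\delta_{i,j}^a=\beta_i^a,\qquad \|\delta_{i,j}^a\|_{(3)}\le C2^{-j/2}. \tag{6.6}$$

First consider the mean. Averaging over the noises of asset $i$ gives

$$\mathbb E\,q_s(x+\epsilon)=\sum_{a_1+\dots+a_s\le s}\alpha_{i,\mathbf a}\,x_1^{a_1}\cdots x_s^{a_s}.$$

The coefficients are bounded, $\alpha_{i,(1,\dots,1)}=1$, and every other multi-index $\mathbf a$ has a zero entry. Condition as in $\mathbb E_*$ and also on the data in $\mathcal U$. The mean of $\widehat T_s(S)$ is then

$$\sum_{i\in S}\omega_i'\sum_{\mathbf a}\alpha_{i,\mathbf a}\sum_{j_1+\dots+j_s\le J}\delta_{i,j_1}^{a_1}\otimes\dots\otimes\delta_{i,j_s}^{a_s}.$$

Extend the inner sum to all of $\{1,\dots,J+1\}^s$. By (6.6) it becomes $\beta_i^{a_1}\otimes\dots\otimes\beta_i^{a_s}$, which vanishes unless $\mathbf a=(1,\dots,1)$. The extended expression is therefore exactly the target. By (6.6) and Hölder's inequality, the added terms have total $\|\cdot\|_{(1)}$ norm at most

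$$C\sum_{\ell>J}\ell^{s-1}2^{-\ell/2}\le CJ^{s-1}2^{-J/2}.$$

Next consider the fluctuation. Under the same conditioning, the summands in (3.2) are independent. For a triple from asset $i$, the second moment of $q_s(y_u)$ given its times is at most $CD_i^6$. On $\mathcal E$, the conditional root mean square deviation of $\widehat T_s(S)$ is thus at most

$$CN^{-1/2}\sum_{j_1+\dots+j_s\le J}\ \prod_{h=1}^s\Big(\int|H_{j_h}|^2dt\Big)^{1/2}.$$

By (6.1) and Lemma 2, the factor with index $j$ has $\|\cdot\|_{(3)}$ norm at most $C2^{j/2}$. The last display consequently has $\|\cdot\|_{(1)}$ norm at most

$$CN^{-1/2}\sum_{\ell\le J}\ell^{s-1}2^{\ell/2}\le CJ^{s-1}2^{-J/2}.\qquad■$$

**Proof of Theorem 4.1.** Write $r=r_{n,p}$, and let $e_b$ be the $b$th unit vector. We have

$$\beta_i=V\widetilde\theta e_{g_i}+\eta_i,\qquad \eta_i=\sum_l\omega_lw_l\widetilde\Sigma_{li}(1).$$

On $\mathcal E$, (6.4), (6.5) and $\omega_i'\le3/p$ give $\sum_i\omega_i'|\eta_i|^2\le C\|\Sigma\|_2^2/p^2$. Also,

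$$|\eta_i|\le C\Sigma_{ii}^{1/2}\sum_l\omega_l|w_l|\Sigma_{ll}^{1/2},$$

so $\sum_i\omega_i'|\eta_i|^4=O_p(1)$. By the Cauchy–Schwarz inequality, $\sum_i\omega_i'|\eta_i|^q=O_p(\pi(p)/p)$ for $q=1,2,3$. Random splitting gives $\sum_{i\in S:g_i=b}\omega_i'=\nu_b(S)+O_p(N^{-1/2})$. Proposition 1 now yields

$$\widehat T_s(S)=\sum_b\nu_b(S)(V\widetilde\theta e_b)^{\otimes s}+O_p(r),\qquad s=2,3. \tag{6.7}$$

*The number of groups.* Lemma 3 gives $\widehat C=V\widetilde\theta V^T+O_p(r)$. The main term has rank $B$, and the reciprocal of its $B$th eigenvalue is $O_p(1)$. Since $r\log p\to0$, Weyl's inequality gives $P(\widehat B=B)\to1$. We work on this event.

Put $V_0=\widehat E^TV$ and $M=V_0\widetilde\theta$. Then

$$\widehat E^T\widehat C\widehat E=V_0\widetilde\theta V_0^T+O_p(r).$$

The inverse of the left side is $O_p(1)$, as are $\widetilde\theta$ and $\widetilde\theta^{-1}$. It follows that $V_0$, $M$ and their inverses are $O_p(1)$.

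*The tensor step.* Put $T=M\,\mathrm{diag}(\nu)M^T$. The vectors $o_b=\nu_b^{1/2}T^{-1/2}Me_b$ are orthonormal. Inversion and the matrix square root are Lipschitz on positive definite matrices whose eigenvalues are bounded above and away from zero. Thus (6.7) gives

$$\widetilde T_2=T+O_p(r),\qquad \widehat O=\sum_b\nu_b^{-1/2}o_b^{\otimes3}+O_p(r).$$

Contracting the main term with $\zeta$ gives a symmetric matrix with eigenvectors $o_b$ and eigenvalues $\nu_b^{-1/2}o_b^T\zeta$. Given everything except $\zeta$, these eigenvalues are independent normal variables with variances at least one. The reciprocal of their smallest gap is therefore $O_p(1)$.

The Davis–Kahan theorem, in the form of Yu, Wang and Samworth (2015), bounds the change in a unit eigenvector, up to sign, by $2^{3/2}$ times the spectral norm of the perturbation divided by this gap. After relabeling, $\widehat o_b=\pm o_b+O_p(r)$. The sign cancels in the definition of $\widehat M$, and $Me_b=\nu_b^{-1/2}T^{1/2}o_b$. Hence $\widehat M=M+O_p(r)$.

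Together with (6.7), this proves the claim for $\widehat\nu(S)$. It also gives $|\widehat\Omega|=O_p(1)$ and

$$\widehat\Omega V=\widetilde\theta V_0^T(V_0\widetilde\theta V_0^T)^{-1}V_0+O_p(r)=I+O_p(r). \tag{6.8}$$

*The densities and the blocks.* The histogram multiplying $\widehat\Omega$ in $\widehat\rho(t)$ has $\mathbb E_*$-mean equal to $V$ times the average of $\rho$ over $I(t)$. On $\mathcal E$, its conditional variances sum over the bins to at most $Cm_0^2/N$. It therefore equals $V\rho(t)+O_p(N^{-1/4})$ uniformly in $t$. By (6.8), $\sup_t|\widehat\rho-\rho|=O_p(r)$.

Replacing $\widehat\rho$ by $\rho$ in $\widehat\theta_{ab}$ thus changes it by at most $O_p(r)|\widehat\Omega\widehat A_J||\widehat\Omega\widehat A_J'|=O_p(r)$. With the weight $f=1/(\rho_a\rho_b)$, Lemma 3 and (6.8) show that the resulting quantity is

$$e_a^T\widehat\Omega\widehat A_Jf_J\widehat A_J'^T\widehat\Omega^Te_b=\widetilde\theta_{ab}(f)+O_p(r)=\theta_{ab}+O_p(r).\qquad■$$

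### 6.2. Proof of Theorem 4.2

All examples have zero drift, zero initial prices, uniform trading times and standard normal noise. Unless stated otherwise, $Z=0$.

We first construct markets in which each trade reveals only one coordinate of a loading vector. Divide $[0,1]$ into $m$ equal periods. Let $\xi_s$ be zero before period $s$ and follow a standard Brownian motion from the start of that period. Stop it at its first zero in the second half of the period, or at the end of the period if there is none. Take $\xi_1,\dots,\xi_m$ independent, and put

$$x_s=[\xi_s,\xi_s]\in[1/(2m),1/m].$$

The event $\mathcal R$ that every $\xi_s$ ends at zero has positive probability. Given $\mathcal R$, the vector $x=(x_s)$ has a density.

**Lemma 4.** *Let $X_i=\sum_sh_{is}\xi_s$, where the vectors $h_i$ are independent of $\xi$ and i.i.d. with law $Q_0$ or $Q_1$. Suppose that every set of at most $n$ coordinates has the same law under $Q_0$ and $Q_1$. Suppose also that a real target converges in probability to $\Phi_0(x)$ under $Q_0$ and to $\Phi_1(x)$ under $Q_1$, for distinct polynomials $\Phi_0,\Phi_1$. Then there is $c_0>0$ such that, for large $p$, every estimator based on $n$ trades per asset errs by at least $c_0$ with probability at least $c_0$ under one of the two laws.*

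**Proof.** On $\mathcal R$, we have $X_i(t)=h_{is}\xi_s(t)$ throughout period $s$. The trades of an asset therefore involve at most $n$ coordinates of $h_i$, selected independently of $h_i$. The joint law of $\xi$ and the data, restricted to $\mathcal R$, is thus the same under $Q_0$ and $Q_1$.

A nonzero polynomial vanishes only on a null set. Hence, for small $c_0$, the event $\mathcal R\cap\{|\Phi_0(x)-\Phi_1(x)|\ge4c_0\}$ has probability at least $3c_0$. On this event, any estimate is at least $2c_0$ from one of the two values. For one of them this has probability at least $3c_0/2$, and convergence of the target finishes the proof. ■

**Proof of Theorem 4.2.** (i) Take balanced groups, and compare $F=W^*$ with $F=(1+\varepsilon)^{1/2}W^*$. Given the times, the data are Gaussian with covariance $\mathcal K+I$ or $(1+\varepsilon)\mathcal K+I$, where $\mathcal K$ is the covariance matrix of the sampled values of $W^*$.

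Decompose $W^*$ into its linear interpolation on a grid of mesh $1/k$ and the independent bridges. This writes $\mathcal K$ as a sum of two positive semidefinite matrices, one of rank at most $Bk$ and one of trace at most $np/k$. If $\lambda_s$ are the eigenvalues of $\mathcal K$, Weyl's inequality bounds the Kullback–Leibler divergence by

$$\frac{\varepsilon^2}4\sum_s\Big(\frac{\lambda_s}{1+\lambda_s}\Big)^2\le\frac{\varepsilon^2}4\sum_s\min(\lambda_s,1)\le\frac{\varepsilon^2}4\Big(Bk+\frac{np}k\Big).$$

Take $k=\lceil\sqrt{np}\rceil$, and let $\varepsilon$ be a small multiple of $(np)^{-1/4}$. Pinsker's inequality and the two-point testing bound give the first term. If all assets trade at the same $n$ times, $\mathcal K$ has rank at most $Bn$, which gives Remark 3.

For the second term, let $\mathbf L$ be the membership matrix and let $\varepsilon=\pi(p)/p$. Consider the models with constant coefficients and

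$$(\theta,\Sigma)=(2I,\ I),\qquad(\theta,\Sigma)=((2-\varepsilon)I,\ I+\varepsilon\mathbf L\mathbf L^T).$$

Both belong to $\mathcal P$, and they give the same law of the data. The larger of the two lower bounds proves (i).

(ii) First let $B=m=8$, and index the groups by $g=(g^1,g^2,g^3)\in\{-1,1\}^3$. Put

$$h(g)=(g^1,\ g^2,\ g^1g^2,\ g^3,\ g^1g^3,\ g^2g^3,\ g^1g^2g^3,\ 1),\qquad F_g=\sum_sh_s(g)\xi_s.$$

In the second model, exchange the third and fourth coordinates of $h$. In both models the eight coordinates are orthogonal functions of $g$. Thus $\theta$ has eigenvalues $8x_s\ge1/2$, and Assumption 4 holds.

Draw the labels independently and uniformly. Assumption 3 then holds with probability tending to one. Any two distinct nonconstant coordinates of $h(g)$ are independent signs, so the two-dimensional marginals agree in the two models. The target

$$\sum_{g,g'}\theta_{gg'}^3=\sum_{s,s',s''}x_sx_{s'}x_{s''}\Big\{\sum_gh_s(g)h_{s'}(g)h_{s''}(g)\Big\}^2$$

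is a polynomial in $x$. Its coefficient of $x_1x_2x_3$ is $384$ in the first model and $0$ in the second, so Lemma 4 applies. The target is invariant under relabeling and Lipschitz in $\theta$ on bounded sets. Since the supremum over labelings dominates their average, (ii) follows for $B=8$.

For $B>8$, add groups with independent Brownian factors, identical in the two models. They add a constant to the target and carry no information about which model holds.

(iii) Take $F=W^*$ and independent uniform labels, so that $\Theta_{ij}=\mathbf 1(g_i=g_j)$. We may assume $\widehat\Theta_{ij}\in[0,1]$. Fix $i\ne j$, and reveal $F$ and all labels other than $g_i$. The posterior probability $\varpi$ that $g_i=g_j$ depends only on $F$, $g_j$ and the $n$ trades of asset $i$. Its law does not depend on $p$, and $0<\varpi<1$ because the normal density is positive. Hence

$$\mathbb E|\widehat\Theta_{ij}-\Theta_{ij}|\ge\mathbb E\min(\varpi,1-\varpi)>0.$$

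Labelings that violate Assumption 3 contribute $o(1)$. Finally, a classifier with a vanishing proportion of errors would contradict this bound through $\widehat\Theta_{ij}=\mathbf 1(\widehat g_i=\widehat g_j)$. ■

### 6.3. Proof of Theorem 4.3

(i) Constants now depend on $G$ and $L$. Put $\bar\kappa=\max(\kappa,2)$, and divide the trades of each asset at random into $\lfloor n/\bar\kappa\rfloor$ ordered $\bar\kappa$-tuples. Let $N=p\lfloor n/\bar\kappa\rfloor$, and again choose $J$ with $4^J\le N<4^{J+1}$. Set $q_1(y)=y_1-y_2$, $\psi_0=0$, and

$$\Psi_j(t,t')=\psi_j(t)^T\psi_j(t')-\psi_{j-1}(t)^T\psi_{j-1}(t').$$

Number the edges at each vertex. Given distinct tuples $(u_v)_{v\in\mathcal V}$, let $t_{v,e}$ be the time in $u_v$ whose position is the number of edge $e$ at $v$. For $\mathbf j=(j_e)$ with positive entries, define

$$k_{\mathbf j}=\prod_vq_{\deg v}(y_{u_v})\prod_{e=\{v,v'\}}\Psi_{j_e}(t_{v,e},t_{v',e}).$$

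Let $\widehat\tau_{\mathbf j}$ be the average of $k_{\mathbf j}$ over all assignments of distinct tuples to the vertices. Write $|\mathbf j|=\sum_ej_e$, and put $\widehat\tau=\sum_{|\mathbf j|\le J}\widehat\tau_{\mathbf j}$.

The function $\Psi_j$ integrates to zero in each argument. When a tuple is integrated out, only the monomial $y_1\cdots y_{\deg v}$ therefore survives. If $u_v$ comes from asset $i_v$, the mean of $k_{\mathbf j}$ given the prices is $\prod_e\delta_{e,j_e}$, where

$$\delta_{e,j}=\iint\Psi_j(t,t')X_{i_v}(t)X_{i_{v'}}(t')\,dt\,dt'.$$

With bounded coefficients, the proof of Lemma 1 applies in every $L^q$. It gives $\|\delta_{e,j}\|_{L^q}\le C_q2^{-j/2}$ and $\sum_{j\ge1}\delta_{e,j}=\Gamma_{i_vi_{v'}}$. Omitting the terms with $|\mathbf j|>J$ costs at most $CJ^{m-1}2^{-J/2}$ in $L^1$. Requiring the tuples to be distinct changes the average of $\prod_e\Gamma_{i_vi_{v'}}$ from $\tau(G,\Gamma)$ by $O(1/N)$.

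It remains to bound the fluctuation. Each edge uses its own pair of times, and $\iint\Psi_j^2\le C2^{3j}$. Hence

$$\mathbb Ek_{\mathbf j}^2\le C2^{3|\mathbf j|}.$$

Now condition on the prices and on one tuple $u_v$, and integrate out the other tuples. An edge $e$ not incident to $v$ contributes $\delta_{e,j_e}$. An edge $e=\{v,v'\}$ contributes $\int\Psi_{j_e}(t_{v,e},t)X_{i_{v'}}(t)dt$. By (6.1), the $L^2$ norm of this function of $t_{v,e}$ is at most

$$C2^{j_e/2}\big(|\Delta_{j_e}X_{i_{v'}}|+|\Delta_{j_e-1}X_{i_{v'}}|\big).$$

Hölder's inequality then gives $\mathbb E\{\mathbb E(k_{\mathbf j}\mid X,u_v)^2\}\le C2^{|\mathbf j|}$.

Given the prices, assignments with no common tuple are independent. The proportion of pairs of assignments sharing exactly one tuple is $O(1/N)$, and the proportion sharing more is $O(1/N^2)$. Therefore, for $|\mathbf j|\le J$,

$$\mathbb E\,\mathrm{Var}(\widehat\tau_{\mathbf j}\mid X)\le C\Big(\frac{2^{|\mathbf j|}}N+\frac{2^{3|\mathbf j|}}{N^2}\Big)\le C\frac{2^{|\mathbf j|}}N.$$

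Summing the square roots gives $CJ^{m-1}2^{-J/2}$, which proves the upper bound. For the lower bound, use the first pair of models in the proof of Theorem 4.2(i) with $B=1$. There $\tau(G,\Gamma)$ equals $1$ or $(1+\varepsilon)^m$.

(ii) We apply Lemma 4 with one period per edge, noting that $m\ge\kappa\ge n+1$. Let $h_s=1+\varepsilon_s$. Under $Q_0$, the $\varepsilon_s$ are independent uniform signs. Under $Q_1$, they are conditioned on $\varepsilon_1\cdots\varepsilon_{n+1}=1$. All $n$-dimensional marginals agree.

Since $\Gamma_{ij}=\sum_sx_sh_{is}h_{js}$, the law of large numbers gives

$$\tau(G,\Gamma)\longrightarrow\sum_{\chi}\ \prod_ex_{\chi(e)}\ \prod_v\mathbb E\prod_{e\ni v}h_{\chi(e)},$$

where $\chi$ ranges over all maps from the edges to $\{1,\dots,m\}$. The coefficient of $x_1\cdots x_m$ comes from the bijections $\chi$.

For a set $I$ of coordinates, $\mathbb E\prod_{s\in I}h_s$ equals $1$ under $Q_0$ and $1+\mathbf 1(I\supseteq\{1,\dots,n+1\})$ under $Q_1$. Some vertex has at least $n+1$ edges, and some bijection assigns all of $1,\dots,n+1$ to edges at that vertex. The coefficient is therefore $m!$ under $Q_0$ and strictly larger under $Q_1$. The two polynomials differ, and Lemma 4 completes the proof. ■
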